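# A short proof of the limit theorem for local linear multivariate regression with variable bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Ye, Hyndman and Li (2006) on the bias, variance and asymptotic normality of the local linear estimator with variable bandwidth. One change of variables and one scalar law of large numbers replace their matrix expansions. We keep their model, with the design density positive and continuous at the point of estimation, and the compactly supported, square-integrable kernel need not be smooth or bounded. The printed statement needs three repairs, and we show by example that none can be omitted. The bias involves the trace of the Hessian, the bandwidth function needs a growth restriction (at most linear growth suffices), and normality requires a Lindeberg condition. That condition is necessary and sufficient, and holds automatically at almost every point.

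**Keywords:** equivalent kernel; heteroscedasticity; Lindeberg condition; local linear regression; variable bandwidth.

## 1 Introduction

This paper concerns local linear regression in which each observation has its own bandwidth. Such bandwidths let an estimator respond to heteroscedasticity, and choosing them requires formulas for the bias and variance. Ye, Hyndman and Li (2006), referred to below as YHL, give such formulas in any dimension, together with a normal limit. Our purpose is to prove their theorem more simply.

Several earlier results are close to it. Fan and Gijbels (1992) found the conditional mean squared error for one covariate. Ruppert and Wand (1994) found the conditional bias and variance for several covariates and a constant bandwidth, by expanding and inverting a matrix of weighted moments. YHL adapt that method, using six asymptotic relations and derivatives of the design density and the kernel.

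We combine two older ideas. The first is the equivalent-kernel representation of local polynomial weights, familiar for constant bandwidth from Fan and Gijbels (1996, Section 3.2.2). The second is a substitution used to expand the bias of variable-bandwidth density estimators. It is presented by Giné and Sang (2010, Proposition 1), who credit McKay (1993) and refer also to Hall (1990) and Jones, McKay and Hu (1994). We apply the substitution once, to the distribution of the design, and keep only the leading term. The transformed design is then locally uniform, so Khinchin's characteristic-function argument gives a law of large numbers for every kernel sum we need. For constant bandwidth, the corresponding limit of expectations is the Bochner lemma used by Parzen (1962).

The resulting proof treats variable and constant bandwidths by the same argument. It has no expansion of the design density or kernel, no variance estimate for the design moments, no block inversion, no sandwich matrix and no multivariate central limit theorem. The theorem of YHL is false as printed, so we prove a corrected version. Section 2 lists the differences and Section 4 shows why they are needed.

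## 2 The estimator and its limiting behaviour

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$ and

$$Y=m(X)+u,\qquad \mathrm E(u\mid X)=0,\qquad \mathrm{Var}(u\mid X=y)=\sigma^2(y).$$

The function $m$ is twice continuously differentiable, with gradient $D_m$ and Hessian $H_m$. The function $\sigma^2$ is bounded and continuous. The bandwidth function $\alpha$ is positive and continuously differentiable, and $h_n=cn^{-1/(d+4)}$ with $c>0$. The kernel $K\ge0$ has compact support and satisfies

$$\int K=1,\qquad \int vK(v)\,dv=0,\qquad \int vv^TK(v)\,dv=\mu_2(K)I,\qquad R(K)=\int K^2<\infty .$$

In particular, $\mu_2(K)>0$.

Put $K_b(v)=b^{-\kappa}K(v/b)$. YHL define their estimator with $\kappa=0$ but calculate with $\kappa=d$, and we allow both. The estimator $\hat m_n(x)$ is the value of $\beta_0$ at the minimizer of

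$$\sum_{i=1}^n K_{h_n\alpha(X_i)}(X_i-x)\,\{Y_i-\beta_0-\beta^T(X_i-x)\}^2. \tag{1}$$

We set it to zero if the minimizer is not unique.

We assume that, for some constant $A$,

$$\alpha(y)\le A(1+|y-x|)\qquad\text{whenever } f(y)>0. \tag{2}$$

This is automatic if $\alpha$ is bounded or the design has bounded support.

Finally, put $\xi_n=K\big((X-x)/(h_n\alpha(X))\big)\,u$. The Lindeberg condition at $x$ is

$$h_n^{-d}\,\mathrm E\big[\xi_n^2\,\mathbf 1\{|\xi_n|>\varepsilon(nh_n^d)^{1/2}\}\big]\to0\qquad\text{for every }\varepsilon>0. \tag{3}$$

The following theorem is proved in the Appendix.

**Theorem 1** *In the setting above, suppose that $f$ is positive and continuous at $x$ and that (2) holds. Then*

1. $\mathrm E[\hat m_n(x)\mid X_1,\dots,X_n]-m(x)=\tfrac12h_n^2\mu_2(K)\alpha^2(x)\operatorname{tr}H_m(x)+o_p(h_n^2)$;

2. $\mathrm{Var}[\hat m_n(x)\mid X_1,\dots,X_n]=\dfrac{R(K)\sigma^2(x)}{nh_n^d\,\alpha^d(x)f(x)}+o_p(n^{-1}h_n^{-d})$; *and*

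3. *the convergence*
$$n^{2/(d+4)}[\hat m_n(x)-m(x)]\xrightarrow{d}N\Big(\tfrac12c^2\mu_2(K)\alpha^2(x)\operatorname{tr}H_m(x),\ \frac{R(K)\sigma^2(x)}{c^d\alpha^d(x)f(x)}\Big)$$
*holds if and only if (3) holds.*

Results 1 and 2 give consistency at the rate $n^{-2/(d+4)}$, whether or not (3) holds.

Positivity of $\alpha$ and finiteness of $R(K)$ are implicit in the statement of YHL, and their proof invokes continuity of $f$. Beyond these points, Theorem 1 departs from their statement in three ways:

- It has the trace of $H_m(x)$ where they have the sum of all its entries.
- It identifies (3) as the exact condition for result 3.
- It assumes (2).

## 3 Using the error distribution to verify the Lindeberg condition

Condition (3) excludes very little. Let $\tau_M(y)=\mathrm E[u^2\mathbf 1\{|u|>M\}\mid X=y]$.

**Proposition 1** *Under the assumptions of Theorem 1, condition (3) holds if $\tau_M\to0$ uniformly near $x$ as $M\to\infty$. With no further assumption on the errors, it holds at Lebesgue-almost every $x$ to which Theorem 1 applies.*

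The first statement covers $u=\sigma(X)e$ with $e$ independent of $X$, which includes all the simulation models of YHL. It also covers errors with a locally bounded conditional moment of some order greater than two. The proposition is proved at the end of the Appendix and is not used in the proof of Theorem 1.

## 4 Counterexamples to the printed statement

### 4.1 The Hessian

Take $d=2$ and $m(y)=y_1y_2$, as in Model F of YHL. The Hessian has trace zero, so the bias is $o_p(h_n^2)$ by Theorem 1. Its entries sum to 2, so the printed formula gives the incorrect leading term $h_n^2\mu_2(K)\alpha^2(x)$. The two formulas agree when $d=1$, and the trace is what appears in Ruppert and Wand (1994).

### 4.2 The errors

Let $X$ be uniform on the unit ball, and take $x=0$, $m\equiv0$ and $\alpha\equiv1$. Given $X=y\ne0$, let $u=\pm|y|^{-5/2}$ with probability $|y|^5/2$ each, and $u=0$ otherwise. Then $\sigma^2\equiv1$.

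The expected number of observations with both nonzero weight and nonzero response is $O(nh_n^{d+5})=O(h_n)$. Hence $\hat m_n(0)=0$ with probability tending to one, whereas the printed normal limit has positive variance.

### 4.3 The bandwidth function

Without a growth restriction, distant observations can affect the bias. Terrell and Scott (1992) describe a similar effect in density estimation.

Take $d=1$, $x=0$, $K=\frac12\mathbf 1_{[-1,1]}$ and $\alpha(y)=1+y^2$. Let $X$ be uniform on

$$[-1,1]\cup\bigcup_{k\ge1}\{y:k\le|y|\le k+k^{-2}\}.$$

Both $P(|X|\ge t)$ and $P(t\le|X|\le2t)$ are then of exact order $1/t$ as $t\to\infty$. Let $m$ be smooth and even, with $0\le m\le1$, with $m=0$ near zero, and with $m(y)=1$ for $|y|\ge1$. Result 1 would give a bias of $o_p(h^2)$, where $h=h_n$.

Put

$$w_i=\alpha(X_i)^{-\kappa}\mathbf 1\{|X_i|\le h\alpha(X_i)\},\qquad p_k=\sum_i w_iX_i^k,\qquad q_k=\sum_i w_iX_i^km(X_i).$$

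With probability tending to one, the conditional bias equals

$$\frac{q_0-p_1q_1/p_2}{p_0-p_1^2/p_2},$$

and the denominator lies in $(0,p_0]$. Given $|X_1|,\dots,|X_n|$, the signs of the $X_i$ are independent and symmetric. Since $w_i\le1$, both $p_1^2$ and $q_1^2$ have conditional mean at most $p_2$. Thus $p_1q_1/p_2=O_p(1)$.

A nonzero weight requires $|X_i|\le2h$ or $|X_i|\ge1/(2h)$. Every observation with $1/h\le|X_i|\le2/h$ has $w_i\ge h^2/5$, once $h\le1$. The numbers of observations in these two sets are binomial, with means of exact order $nh\to\infty$. So for some constant $C$, with probability tending to one, $p_0\le Cnh$ and $q_0\ge nh^3/C$. As $nh^3\to\infty$, the bias is at least $h^2/(2C^2)$ with probability tending to one, and result 1 fails.

## 5 Summary

For a bandwidth function of at most linear growth, and at a point where the design density is positive and continuous, the corrected theorem of YHL follows from a single fact. Each local linear weight is a normalized kernel weight multiplied by $1+o_p(1)$, uniformly over the sample. This gives the bias and variance at once, and reduces asymptotic normality to the scalar Lindeberg–Feller theorem.

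## Appendix: Proof of Theorem 1

Write $h=h_n$, $a=\alpha(x)$ and $H=H_m(x)$, and define

$$T(y)=\frac{y-x}{\alpha(y)},\qquad V_i=\frac{T(X_i)}{h},\qquad \nu=n(ha)^df(x)\to\infty .$$

If $f(y)>0$, then (2) gives $|y-x|\le A|T(y)|(1+|y-x|)$. Hence

$$|y-x|\le2A|T(y)|\qquad\text{whenever } f(y)>0 \text{ and } |T(y)|\le 1/(2A). \tag{4}$$

Call an index $i$ *active* if $K(V_i)\ne0$. Only active indices contribute to (1). For these, $V_i$ is bounded, and (4) gives $|X_i-x|\le Ch$ for a constant $C$ and all large $n$. Below, every $o(1)$ or $o_p(1)$ term that depends on $i$ is uniform over active $i$.

**Lemma 1** *For every integrable $g$ with compact support,*

$$\nu^{-1}\sum_i g(V_i)\xrightarrow{p}\int g, \tag{5}$$

*and the expectation of the left side has the same limit. With probability tending to one, $\hat m_n(x)=\sum_i\ell_iY_i$, where the weights depend only on the design and satisfy*

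$$\sum_i\ell_i=1,\qquad \sum_i\ell_i(X_i-x)=0,\qquad \ell_i=\nu^{-1}K(V_i)\{1+o_p(1)\}. \tag{6}$$

### Proof of (5)

We have $T(x)=0$ and $DT(x)=I/a$, so $T$ is a $C^1$ diffeomorphism from a neighbourhood of $x$ onto a neighbourhood of $0$. By (4), no other part of $\{f>0\}$ is mapped close to $0$. Near $0$, therefore, $T(X)$ has the density $q=(f/|\det DT|)\circ T^{-1}$. This is continuous at $0$, with $q(0)=a^df(x)$.

It follows that, uniformly on bounded sets, $V_1$ has density

$$h^dq(hv)=(\nu/n)\{1+o(1)\}.$$

This proves the claim about expectations. Dominated convergence, with bound $2|tg|$, also gives

$$n\,\mathrm E\big[e^{\mathrm itg(V_1)/\nu}-1\big]=\int\nu\big(e^{\mathrm itg(v)/\nu}-1\big)\{1+o(1)\}\,dv\to \mathrm it\int g .$$

So the left side of (5) has characteristic function $\{1+n^{-1}(\mathrm it\int g+o(1))\}^n\to e^{\mathrm it\int g}$, which proves (5). ∎

In particular, $\nu^{-1}\sum K(V_i)$ and $\nu^{-1}\sum K^2(V_i)$ are $O_p(1)$. A uniform $o_p(1)$ term therefore remains $o_p(1)$ when summed against either set of weights. We use this repeatedly.

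### Proof of (6)

Let $\rho_i=\alpha(X_i)/a=1+o(1)$, so that $X_i-x=ha\rho_iV_i$. Rescaling the weights and the slope does not change the intercept in (1). We may therefore use the weights $w_i=\nu^{-1}\rho_i^{-\kappa}K(V_i)$ and the regressors $z_i=(1,\rho_iV_i^T)^T$. Applying (5) to each entry,

$$S=\sum_iw_iz_iz_i^T=\nu^{-1}\sum_iK(V_i)\left\{\begin{pmatrix}1&V_i^T\\V_i&V_iV_i^T\end{pmatrix}+o(1)\right\}\xrightarrow{p}\begin{pmatrix}1&0\\0&\mu_2(K)I\end{pmatrix}.$$

Thus $S$ is invertible with probability tending to one. In that case the intercept is $\sum\ell_iY_i$, with $\ell_i=w_i\,e_1^TS^{-1}z_i$ and $e_1=(1,0,\dots,0)^T$. The identity $\sum\ell_iz_i^T=e_1^T$ gives the first two parts of (6). The third holds because $e_1^TS^{-1}\xrightarrow{p}e_1^T$ and the active $z_i$ are bounded. ∎

### Proof of Theorem 1

We may work on the event that $S$ is invertible, since it depends only on the design and its probability tends to one. By the two identities in (6),

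$$\hat m_n(x)-m(x)=\sum_i\ell_ir_i+\sum_i\ell_iu_i,$$

where Taylor's theorem gives

$$r_i=m(X_i)-m(x)-D_m(x)^T(X_i-x)=\tfrac12(ha)^2\{V_i^THV_i+o(1)\}.$$

Given the design, the $u_i$ are independent with mean zero and variance $\sigma^2(X_i)=\sigma^2(x)+o(1)$. By (5) and (6), the conditional bias and variance are therefore

$$\sum_i\ell_ir_i=\frac{(ha)^2}{2\nu}\sum_iK(V_i)\{V_i^THV_i+o_p(1)\}=\frac{(ha)^2}{2}\{\mu_2(K)\operatorname{tr}H+o_p(1)\},$$

$$\sum_i\ell_i^2\sigma^2(X_i)=\frac1{\nu^2}\sum_iK^2(V_i)\{\sigma^2(x)+o_p(1)\}=\frac1\nu\{R(K)\sigma^2(x)+o_p(1)\}.$$

These are results 1 and 2.

For result 3, put $\zeta_{ni}=\nu^{-1/2}K(V_i)u_i$. By (6), the difference $\nu^{1/2}\sum\ell_iu_i-\sum\zeta_{ni}$ has conditional mean zero and conditional variance $\nu^{-1}\sum K^2(V_i)\,o_p(1)=o_p(1)$. It is therefore $o_p(1)$ by Chebyshev's inequality. Since $n^{2/(d+4)}h^2=c^2$ and $\nu=n^{4/(d+4)}(ca)^df(x)$,

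$$n^{2/(d+4)}[\hat m_n(x)-m(x)]=\tfrac12c^2\mu_2(K)a^2\operatorname{tr}H+\{(ca)^df(x)\}^{-1/2}\sum_i\zeta_{ni}+o_p(1).$$

For each $n$, the $\zeta_{ni}$ are independent, identically distributed and centred. By Lemma 1, $n\mathrm E\zeta_{n1}^2\to s^2:=R(K)\sigma^2(x)$. For such an array, the Lindeberg–Feller theorem (Kallenberg, 2002, Theorem 5.12) states that $\sum_i\zeta_{ni}\xrightarrow{d}N(0,s^2)$ if and only if

$$n\,\mathrm E[\zeta_{n1}^2\mathbf 1\{|\zeta_{n1}|>\varepsilon\}]\to0\qquad\text{for every }\varepsilon>0.$$

(When $s=0$, both assertions hold trivially.) As $\nu$ is a constant multiple of $nh^d$, this condition is (3). Slutsky's theorem now gives result 3. ∎

### Proof of Proposition 1

Let

$$\theta_M=\limsup_{r\downarrow0}\ r^{-d}\int_{|y-x|\le r}\tau_M(y)f(y)\,dy .$$

If $\tau_M\to0$ uniformly near $x$, then $\theta_M\to0$. In general, Lebesgue's differentiation theorem shows that, at almost every $x$ and for all integers $M$, $\theta_M$ equals $\tau_M(x)f(x)$ times the volume of the unit ball. This also tends to zero as $M\to\infty$, because $\sigma^2(x)<\infty$.

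It remains to deduce (3) from $\theta_M\to0$. Fix $B$, $M$ and $\varepsilon$, and let $V=T(X)/h$. Once $\varepsilon(nh^d)^{1/2}>BM$, and $n$ is large,

$$\xi_n^2\mathbf 1\{|\xi_n|>\varepsilon(nh^d)^{1/2}\}\le K^2(V)\mathbf 1\{K(V)>B\}\,u^2+B^2u^2\,\mathbf 1\{|u|>M,\ |X-x|\le Ch\}.$$

By Lemma 1, the upper limit of the expression in (3) is at most

$$a^df(x)\,(\sup\sigma^2)\int_{\{K>B\}}K^2+B^2C^d\theta_M .$$

Letting $M\to\infty$ and then $B\to\infty$ gives (3). ∎
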